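# Rounds versus Precision in Chvátal-Gomory Rounding for Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Chvátal-Gomory cut may round a right-hand side down however close it is to the next integer. We ask how much of the strength of these cuts depends on that freedom. Say that a cut has *precision $p$* if the number being rounded is at least $2^{-p}$ below the next integer. For unweighted matching in $k$-uniform hypergraphs, $O(\log k)$ unrestricted rounds are known to reduce the integrality gap of the standard linear program from about $k$ to $\frac{k+1}{2}$. We show that $r$ rounds of precision $p$ leave a worst-case gap of $(1-o(1))k$ whenever $rp\le k/2^{C\sqrt{\log k}}$, for an absolute constant $C$. Conversely, $O(\frac{k\log k}{p}+\log k)$ such rounds reach $\frac{k+1}{2}$. The lower bound applies in particular to iterated $\{0,\frac12\}$-cuts. It persists when the rounds alternate with $2^{k^{1-o(1)}}$ levels of Sherali-Adams, projected to the original variables.

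## 1 Introduction

Cut generating procedures strengthen a linear relaxation automatically, and they are usually compared by the number of rounds they need to reduce its integrality gap. Hypergraph matching separates two of the best known procedures. For $k$-uniform hypergraphs, the standard linear program has gap at most $k-1+\frac1k$, and projective planes attain this bound [12]. Chan and Lau [6] showed that a gap of $k-2$ can survive a linear number of levels of the Sherali-Adams (SA) hierarchy [22]. They also showed that one constraint for each intersecting family of hyperedges brings the gap down to $\frac{k+1}{2}$. Singh and Talwar [23] derived these constraints in $O(k^2)$ rounds of Chvátal-Gomory (CG) rounding [7, 15]. Recently Eisenbrand, Fiorini, Rohwedder and Wei [10] improved this to $O(\log k)$ rounds.

The improvement merges two intersecting families into one by averaging. Averaging $t$ inequalities in this way produces a right-hand side such as $2-\frac1t$, which is then rounded to $1$, and $t$ can be huge. The classical success of CG rounding is quite different: the odd-set constraints for graph matching only require rounding half-integers. Cuts of this modest kind are widely used [5], whereas rounding a number very close to an integer is numerically hazardous (see [9]). Are the delicate roundings needed for hypergraph matching, or are they an accident of the proof?

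We formalize the question as follows. For a closed convex set $Q\subseteq[0,1]^n$, the usual closure $Q'$ imposes $a^Tx\le b$ for all integral $a,b$ such that $a^Tx<b+1$ holds on $Q$. For an integer $p\ge1$, the closure of *precision $p$* is

$$\mathrm{CG}_p(Q)=\{x\in Q:\ a^Tx\le b \text{ for all } a\in\mathbb Z^n,\ b\in\mathbb Z \text{ such that } a^Ty\le b+1-2^{-p}\text{ for all }y\in Q\}.$$

We write $P^{(r)}$ for the result of $r$ unrestricted rounds applied to $P$, and $P_p^{(r)}$ for the result of $r$ rounds of precision $p$.

The definition does not limit the number of cuts, the size of their coefficients, or the number of inequalities combined. It includes every CG cut derived from valid integral inequalities by multipliers with a common denominator of at most $2^p$. In particular, precision $1$ includes all $\{0,\frac12\}$-cuts, whichever system is used to describe $Q$. All problems below are unweighted, and $\log$ has base $2$.

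### 1.1 Contributions and Results

We first show that precision can be exchanged for rounds.

**Theorem 1.1** *For $k\ge2$ and $p\ge1$, $O(\frac{k\log k}{p}+\log k)$ rounds of precision $p$ reduce the integrality gap of the standard relaxation for $k$-uniform hypergraph matching to at most $\frac{k+1}{2}$.*

Our main result is that this rate of exchange is nearly optimal. Below it, the cuts do not even improve the leading constant of the gap.

**Theorem 1.2** *There is a constant $C$ such that for every sufficiently large $k$ there is a $k$-partite $k$-uniform hypergraph with the following property. Let $T=k/2^{C\sqrt{\log k}}$. Whenever $rp\le T$, the standard relaxation has integrality gap at least $(1-o(1))k$ after $r$ rounds of precision $p$. The $o(1)$ term depends only on $k$.*

Hence, for fixed $0<\epsilon<\frac12$ and any $1\le p\le k$, the number of rounds of precision $p$ needed to guarantee a gap of at most $(1-\epsilon)k$ is
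$$k^{1\pm o(1)}/p.$$
For $\{0,\frac12\}$-cuts, a polynomial dependence on $k$ as in [23] is therefore unavoidable. Any derivation achieving the $O(\log k)$ rounds of [10] must, in the worst case, round numbers that lie within $2^{-k^{1-o(1)}}$ of the next integer. On the hypergraph of Theorem 1.2, $O(\log k)$ unrestricted rounds give the integer hull.

Singh and Talwar suggested studying combinations of cut generating procedures. Our proof shows that SA cannot make up for a lack of precision.

**Theorem 1.3** *Theorem 1.2 remains true if, before each of the $r$ rounds, the current relaxation is replaced by the projection of its level-$\ell$ SA relaxation to the original variables, for any $\ell\le2^T$.*

For a constant gap, we obtain a sharper bound on $rp$ and a separation from just two unrestricted rounds.

**Theorem 1.4** *For every sufficiently large $k$ there is a $k$-uniform hypergraph on $2k$ vertices whose standard relaxation is integral after two unrestricted rounds, but has gap $2-o(1)$ after $r$ rounds of precision $p$ whenever $rp\le k/(4\log k)$.*

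All three lower bounds come from a sampling theorem (Theorem 3.1). Given many hypergraphs whose *unrestricted* closures have large value, we keep one random hyperedge from each. The theorem says that the closures of *bounded precision* of the sample have almost the same value. This holds even if the sample has no two disjoint hyperedges. The resulting instances have $2^{k^{1-o(1)}}$ hyperedges, which is necessary by the remark ending Section 2.

### 1.2 Related Work

The closest results are the upper bounds in [23] and [10]. The argument of [23] is easily adapted to precision $1$, and then gives $O(k^2)$ rounds. Our proof of Theorem 1.1 combines it with the merging step of [10] and a branching argument going back to Erdős and Lovász [11].

Caprara and Fischetti [5] introduced $\{0,\frac12\}$-cuts. Gentile, Ventura and Weismantel [14] showed that iterating mod-2 cuts yields the integer hull of a bounded system. Buss and Clote [4] showed that cutting plane proofs can be restricted to division by $2$ at a polynomial cost in size, and Lemma 2.1 is in the same spirit. Logarithmic rank lower bounds are known for clique constraints [8], and for general packing problems in terms of their integrality gap [3]. Those bounds also apply to unrestricted CG cuts, so they do not detect precision. We know of no earlier superlogarithmic lower bound in $k$ on the number of rounds of $\{0,\frac12\}$-cuts needed to reach the gap $\frac{k+1}{2}$.

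Our lower bounds borrow several tools. The sampling theorem uses Maurey's sparsification method [20], much as it is used to bound the capacity of neural networks by their weights [1]. Lemma 4.3 is the scaling argument of [23], in the form that separates small and large right-hand sides (see [8, 19, 10]).

Collections of matchings in which hyperedges from different matchings always meet are classical under the name of qualitatively independent partitions. Gargano, Körner and Vaccaro [13] determined their growth rate for a fixed number of parts. Gadgets of this type underlie hardness proofs for set packing [17, 18, 16]. In particular, Lee, Svensson and Thiery [18] use an affine plane, and Hajiaghayi and Mittal [16] use linear maps whose values on any difference of labels cover all nonzero symbols. We need a code of the latter kind with exponentially many words, and we give a short construction from Behrend's spheres [2].

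## 2 Hypergraph Matching with Bounded Precision

We identify a hypergraph with its family $E$ of hyperedges, all of which are nonempty. Write $x(F)=\sum_{e\in F}x_e$. Let $P=P(E)$ be the feasible region of Figure 1, and call $x(E)$ the *value* of $x$.

$$\max\ x(E)\qquad\text{s.t.}\qquad \sum_{e\ni v}x_e\le1\quad\forall v\in V,\qquad x_e\ge0\quad\forall e\in E$$

Figure 1: The standard relaxation for hypergraph matching

The operator $\mathrm{CG}_p$ preserves inclusions, and $\mathrm{CG}_p(Q)\subseteq \mathrm{CG}_1(Q)$. Precision also accumulates over rounds.

**Lemma 2.1** *For all $j,p\ge1$ we have $Q_p^{(j)}\subseteq\mathrm{CG}_{jp}(Q)$.*

**Proof:** Suppose that $a,b$ are integral and $a^Tx\le b+1-2^{-jp}$ holds on $Q$. Put $N=2^{(j-1)p}$. Then $Na^Tx\le N(b+1)-2^{-p}$ holds on $Q$, so $Na^Tx\le N(b+1)-1$ holds on $\mathrm{CG}_p(Q)$. Equivalently, $a^Tx\le b+1-2^{-(j-1)p}$ holds there. After $j$ such steps we reach $a^Tx\le b$. □

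A family of hyperedges is *intersecting* if every two of its members meet.

**Theorem 2.2 ([6])** *For a $k$-uniform hypergraph, adding the constraints $x(K)\le1$ for all intersecting $K\subseteq E$ to Figure 1 gives integrality gap at most $\frac{k+1}{2}$.*

**Lemma 2.3** *Let $E$ be $k$-uniform with $k\ge2$. Let $A,B\subseteq E$ be disjoint families, each having a vertex common to all its members, and suppose that $A\cup B$ is intersecting. Then $x(A)+x(B)\le1$ holds after two unrestricted rounds, and also after $2\lceil (k\log k)/p\rceil$ rounds of precision $p$.*

**Proof:** We may assume that $A$ and $B$ are nonempty. We use the following form of the merging step of [10]. If $F$ is partitioned into $F_1,\dots,F_t$, then

$$x(F)\le1\ \text{ and }\ x(F_i)+x(G)\le1\ \text{ for all } i\qquad\Longrightarrow\qquad x(F)+x(G)\le2-\tfrac1t.\tag{1}$$

To see this, add $t-1$ copies of the first inequality to the other $t$ inequalities and divide by $t$.

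Build a tree of vertex sets with root $\emptyset$. If a node $S$ has $|S|<k$ and misses some member of $B$, fix such a member $f$ and give $S$ the children $S\cup\{v\}$, $v\in f$. The tree has at most $k^k$ leaves. Each $e\in A$ meets every member of $B$, so we can descend through subsets of $e$ to a leaf $S\subseteq e$. This leaf meets every member of $B$, either by the stopping rule or because $S=e$. Partition $A$ into nonempty classes $A_S$ according to the leaf reached.

Fix a class $A_S$, and partition $B$ into families $B_v$, $v\in S$, whose members contain $v$. The constraint at $v$ gives $x(B_v)+x(A_S)\le1$. Since also $x(B)\le1$, (1) shows that $x(A_S)+x(B)\le2-\frac1k$ on $P$. One round therefore gives $x(A_S)+x(B)\le1$ for all $S$.

Now apply (1) to the partition of $A$. It gives $x(A)+x(B)\le2-k^{-k}$, and a second round gives the claim. Both rounds have precision at most $\lceil k\log k\rceil$, so Lemma 2.1 completes the proof. □

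**Proof of Theorem 1.1:** Let $K$ be intersecting and fix $\{v_1,\dots,v_k\}\in K$. Partition $K$ into classes $K_1,\dots,K_k$, possibly empty, such that the members of $K_i$ contain $v_i$. By Lemma 2.3, after $2\lceil(k\log k)/p\rceil$ rounds every union of two classes has value at most $1$.

Suppose that every union of $t\ge2$ classes has value at most $1$, and let $t'=\min\{k,\lfloor3t/2\rfloor\}$. By averaging, every union of $t'$ classes has value at most $t'/t\le\frac32$. One round of precision $1$ lowers this bound to $1$. Thus $x(K)\le1$ holds after $O(\log k)$ further rounds, and Theorem 2.2 applies. □

With unrestricted cuts the first stage takes two rounds, which recovers the bound of [10]. Alternatively, taking single hyperedges as the classes shows that $O(\log|E|)$ rounds of precision $1$ give all intersecting-family constraints.

## 3 Integrality Gaps via Sampling

We recall the SA operator for a closed convex set $Q$ in the unit cube. For every valid inequality $a^Tx\le b$ and all disjoint $I,J$ with $|I|+|J|\le\ell$, expand

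$$(b-a^Tx)\prod_{e\in I}x_e\prod_{e\in J}(1-x_e)\ \ge\ 0\tag{2}$$

using $x_e^2=x_e$. Replace each monomial $\prod_{e\in S}x_e$ with $|S|\ge2$ by a new variable $y_S$. Then $\mathrm{SA}_\ell(Q)$ is the projection of the solution set to the $x$ variables. This operator preserves inclusions, and $\mathrm{SA}_\ell(Q)\subseteq\mathrm{SA}_0(Q)=Q$.

**Theorem 3.1** *Let $E_1,\dots,E_R$ be hypergraphs on the same $n$ vertices, no two sharing a hyperedge, and each having at most $D$ hyperedges. Suppose that each $P(E_i)^{(r)}$ contains a point of value $\mu>0$. For an integer $\ell\ge0$ put*
$$L=\ln(12nRD),\qquad \Lambda=120\,n\sqrt L,\qquad \theta=\frac{(\ell+1)D\,\Lambda^{r+1}}{\sqrt R}.$$
*Then there are $e_i\in E_i$ such that, for $K=\{e_1,\dots,e_R\}$, the set $(\mathrm{CG}_1\circ\mathrm{SA}_\ell)^r(P(K))$ contains a point of value $\mu/(1+\theta)$.*

The plan is to dominate every inequality derived for $K$ by a function on $E=\bigcup_iE_i$ that gives a valid inequality for each $E_i$. Bounded precision leaves room to perturb this function before rounding it. We use that room to build the function from a fixed collection of *atoms*, each of which has a cost. There are few cheap atoms, so a random sample estimates all of them well. The total cost, relative to the right-hand side, grows by a factor of at most $\Lambda$ per round.

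**Atoms.** Put $\eta=1/(10n)$ and $A=6L/\eta^2$. Each atom is a formal symbol carrying a function $h:E\to[-1,1]$ and a cost $\kappa(h)$. We use the same letter for the symbol and its function.

The *basic* atoms are the $n$ indicator functions of the sets $\{e:v\in e\}$, and the functions $\pm\mathbf 1_e$ for $e\in E$. Each has cost $\sqrt L$.

Let $\mathcal A_0$ be the set of basic atoms. The set $\mathcal A_{d+1}$ consists of the basic atoms and all symbols $(W;h_1,\dots,h_t)$, where $W\ge1$ and $t\ge0$ are integers, $h_i\in\mathcal A_d$, and $\sum_i\kappa(h_i)^2\le AW^2$. Repetitions are allowed. Such a symbol has cost $\sqrt{A+3}\,W$ and function

$$\lfloor\tilde F+2\eta\rfloor-\tilde F,\qquad\text{where}\quad \tilde F=\frac{2}{AW}\sum_{i=1}^t\kappa(h_i)h_i.\tag{3}$$

The sets $\mathcal A_d$ increase with $d$. Let $\mathcal A$ be their union.

**Lemma 3.2** $\sum_{h\in\mathcal A}\exp(-\kappa(h)^2)\le\frac12$.

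**Proof:** There are at most $3nRD$ basic atoms, and they contribute at most $\frac14$. Assume the bound for $\mathcal A_d$. For fixed $W$, the number of admissible sequences is at most
$$\exp(AW^2)\sum_{t\ge0}\Big(\sum_{h\in\mathcal A_d}\exp(-\kappa(h)^2)\Big)^t\le2\exp(AW^2).$$
So the nonbasic atoms of $\mathcal A_{d+1}$ contribute at most $\sum_{W\ge1}2\exp(-3W^2)<\frac14$. The bound follows for every $\mathcal A_d$, and hence for $\mathcal A$. □

For $f:E\to\mathbb R$, let $\|f\|$ be the infimum of $\sum_h\lambda_h\kappa(h)$ over all finite representations $f=\sum_h\lambda_hh$ with $\lambda_h\ge0$. This quantity is subadditive and positively homogeneous, and
$$\|f\|\le\sqrt L\sum_{e}|f(e)|.\tag{4}$$
In particular it is convex and continuous.

**Inner relaxations.** If $x$ is indexed by a subset of $E$, we write $f^Tx$ for $\sum_e f(e)x_e$ over that subset. For any choice of $K=\{e_1,\dots,e_R\}$ with $e_i\in E_i$, any $j\ge0$, and any $B\ge2\sqrt L$, define
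$$\begin{aligned}
\mathcal F(j,B)&=\{f:E\to\mathbb R_{\ge0}\ :\ \|f\|\le B,\ \ f^Ty\le1\text{ for all } i \text{ and all } y\in P(E_i)^{(j)}\},\\
Q(j,B)&=\{x\in\mathbb R_{\ge0}^K\ :\ f^Tx\le1\text{ for all }f\in\mathcal F(j,B)\}.
\end{aligned}$$
Every closure of $P(E_i)$ contains the unit vectors, so the members of $\mathcal F(j,B)$ take values in $[0,1]$. Thus $\mathcal F(j,B)$ is compact and convex. It contains $0$ and the vertex indicators. Consequently $Q(j,B)$ is a closed convex subset of $P(K)$, contains $0$ and all unit vectors, and is closed downwards in the nonnegative orthant. It shrinks as $j$ or $B$ increases.

**Lemma 3.3** *For every such $K$, $j$ and $B$:*

1. $Q(j,\,B+\ell D\sqrt L)\subseteq\mathrm{SA}_\ell(Q(j,B))$.
2. $Q(j+1,\,\Lambda B/2)\subseteq\mathrm{CG}_1(Q(j,B))$.

We first deduce the theorem from this lemma.

**Proof of Theorem 3.1:** Put $B_j=2(\ell+1)D\sqrt L\,\Lambda^j$. Lemma 3.3 gives
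$$Q(j+1,B_{j+1})\subseteq\mathrm{CG}_1(Q(j,2B_j))\subseteq\mathrm{CG}_1(\mathrm{SA}_\ell(Q(j,B_j))).$$
Since $Q(0,B_0)\subseteq P(K)$, it suffices to choose $K$ so that $Q(r,B_r)$ contains a point of the required value.

Let $y^i\in P(E_i)^{(r)}$ have value $\mu$. Choose the $e_i$ independently, with $\Pr[e_i=e]=y^i_e/\mu$. For an atom $h$, Hoeffding's inequality gives
$$\Pr\Big[\sum_i\big(h(e_i)-\mathbb E\,h(e_i)\big)>\kappa(h)\sqrt{2R}\Big]\le\exp(-\kappa(h)^2).$$
By Lemma 3.2, some choice of $K$ avoids all these events. Taking nonnegative combinations of atoms, we obtain for every $f\in\mathcal F(r,B_r)$
$$\sum_if(e_i)\ \le\ \sum_i\frac{f^Ty^i}{\mu}+\|f\|\sqrt{2R}\ \le\ \frac R\mu+B_r\sqrt{2R}\ \le\ \frac R\mu(1+\theta).$$
The last step uses $\mu\le n$, which follows by summing the vertex constraints. Hence the vector with every coordinate equal to $\mu/(R(1+\theta))$ lies in $Q(r,B_r)$. □

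To prove Lemma 3.3 we need to round a function without greatly increasing its cost.

**Lemma 3.4** *Let $F:E\to\mathbb R$, and let $W$ be an integer with $\|F\|<W$. There is $G:E\to\mathbb Z$ with $\lfloor F\rfloor\le G\le F+4\eta$ and $\|G\|\le\Lambda W/4$.*

**Proof:** Write $F=\sum_h\lambda_hh$ with $\lambda_h\ge0$ and $\sum_h\lambda_h\kappa(h)\le W$. Discard the atoms of cost greater than $W/\eta$. Their coefficients sum to at most $\eta$, so the remaining sum $F_0$ is within $\eta$ of $F$ everywhere.

Put $\tau=2/(AW)=\eta^2/(3LW)$. Independently for each remaining atom, round $\lambda_h/(\tau\kappa(h))$ to its floor or ceiling $X_h$, preserving the expectation. Let $\tilde F=\tau\sum_hX_h\kappa(h)h$.

For fixed $e$, the mean of $\tilde F(e)$ is $F_0(e)$. Each summand deviates from its mean by at most $\tau\kappa(h)\le\eta/(3L)$. Since $\operatorname{Var}X_h\le\mathbb EX_h$, the total variance is at most $\tau\sum_h\lambda_h\kappa(h)\le\eta^2/(3L)$. Bernstein's inequality gives
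$$\Pr\big[|\tilde F(e)-F_0(e)|>\eta\big]\le2\exp(-9L/8)\le\frac1{6|E|}.$$
Moreover $\mathbb E\sum_hX_h\kappa(h)^2\le W/\tau=AW^2/2$. By a union bound and Markov's inequality, some outcome satisfies both
$$|\tilde F-F|\le2\eta\ \text{ everywhere}\qquad\text{and}\qquad\sum_hX_h\kappa(h)^2\le AW^2.$$

Fix this outcome and put $G=\lfloor\tilde F+2\eta\rfloor$. The pointwise bounds on $G$ follow. Listing each $h$ exactly $X_h$ times shows that $G-\tilde F$ is an atom of the form (3). Therefore
$$\|G\|\le\tau\sum_hX_h\kappa(h)^2+\sqrt{A+3}\,W\le(2+\sqrt{A+3})W\le30n\sqrt L\,W,$$
where we used $A=600n^2L$. □

**Proof of Lemma 3.3:** Write $Q=Q(j,B)$ and $\mathcal F=\mathcal F(j,B)$.

*Part 1.* Let $x\in Q(j,B+\ell D\sqrt L)$, and set $y_S=0$ for all $|S|\ge2$. Let $a^Tx\le b$ be valid for $Q$. If $|I|\ge2$, the left side of (2) linearizes to $0$. If $I=\{e\}$, it linearizes to $(b-a_e)x_e$, which is nonnegative because $Q$ contains the unit vectors. If $I=\emptyset$, we need
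$$a^Tx'\le b\,(1-x(J)),\tag{5}$$
where $x'$ is $x$ with its coordinates in $J$ set to zero.

Given $f\in\mathcal F$, define $f^J$ as follows. On each $E_i$ with $e_i\in J$, let $f^J$ be the indicator of $e_i$. On every other $E_i$, let $f^J=f$. The function $f^J$ is nonnegative and still gives a valid inequality for every $P(E_i)^{(j)}$. It differs from $f$ on at most $\ell D$ hyperedges, and by at most $1$ on each. By (4), $f^J\in\mathcal F(j,B+\ell D\sqrt L)$. Hence
$$f^Tx'\le1-x(J)\qquad\text{for all } f\in\mathcal F.$$
Taking $f=0$ gives $x(J)\le1$. If $x(J)=1$, the vertex indicators force $x'=0$. Otherwise $x'/(1-x(J))\in Q$. In both cases (5) holds.

*Part 2.* Clearly $Q(j+1,\Lambda B/2)\subseteq Q$. Let $a,b$ be integral with $a^Tx\le b+\frac12$ on $Q$. We must show that $a^Tx\le b$ on $Q(j+1,\Lambda B/2)$. Since $Q$ is closed downwards, we may replace $a$ by its positive part. Since $0\in Q$, we have $b\ge0$. If $b=0$, the unit vectors force $a=0$. So assume $b\ge1$.

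We claim that some $f\in\mathcal F$ satisfies $(b+\frac12)f\ge a$ on $K$. If not, strictly separate $a/(b+\frac12)$ from the closed convex set
$$\{z\in\mathbb R^K: z\le f|_K\text{ for some }f\in\mathcal F\}.$$
This gives a nonzero $x\ge0$ with $a^Tx/(b+\frac12)>\max_{f\in\mathcal F}f^Tx$. The maximum is positive because of the vertex indicators, so we may scale it to $1$. Then $x\in Q$ and $a^Tx>b+\frac12$, a contradiction.

Put $F=(b+\frac12)f$, so that $\|F\|\le\frac32bB$. As $B\ge2$, there is an integer $W$ with $\|F\|<W\le2bB$. Let $G$ be given by Lemma 3.4. Then $G\ge0$ on $E$, $G\ge a$ on $K$, and $\|G/b\|\le\Lambda B/2$. For $y\in P(E_i)^{(j)}$ we have $y(E_i)\le n$, and so
$$G^Ty\le b+\tfrac12+4\eta n<b+1.$$
Since $G$ is integral, $G^Ty\le b$ holds on $P(E_i)^{(j+1)}$. Thus $G/b\in\mathcal F(j+1,\Lambda B/2)$, and every $x\in Q(j+1,\Lambda B/2)$ satisfies $a^Tx\le G^Tx\le b$. □

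## 4 Integrality Gaps for Hypergraph Matching

To apply Theorem 3.1, we construct exponentially many $k$-uniform hypergraphs with two properties. Each retains value $(1-o(1))k$ for many unrestricted rounds, and hyperedges taken from different hypergraphs always meet. We start with a code that provides the second property.

**Lemma 4.1** *There is a constant $C_0$ such that the following holds. Let $g\ge2$ be a power of two and let $\Sigma=\mathbb F_2^{\log g}$. For some $s\le g\,2^{C_0\sqrt{\log g}}$, there are $2^g$ words $z_i\in\Sigma^s$ such that, for $i\ne j$, every element of $\Sigma$ occurs as a coordinate of $z_i-z_j$.*

**Proof:** Put $d=\lceil\sqrt{\log g}\rceil+2$, $N=\lceil(dg)^{1/(d-2)}\rceil$ and $X=\{0,\dots,N-1\}^d$. The squared Euclidean norm takes at most $dN^2$ values on $X$. So at least $N^{d-2}/d\ge g$ points of $X$ have the same norm. Label $g$ of them $\gamma_\sigma$, $\sigma\in\Sigma$.

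The coordinates of our words are the points of $X+X$. Their number is
$$s\le(2N)^d\le4^d(dg)^{1+2/(d-2)}=g\,2^{O(\sqrt{\log g})}.$$
For $Y\subseteq X$ define
$$z_Y(u)=\sum_{\sigma:\ u-\gamma_\sigma\in Y}\sigma.$$
There are at least $2^g$ sets $Y$, and $z_Y-z_{Y'}=z_{Y\triangle Y'}$. It remains to show that $z_Y$ takes every value $\sigma$ when $Y\ne\emptyset$.

Choose $w\in Y$ maximizing $\langle\gamma_\sigma,w\rangle$, and let $u=w+\gamma_\sigma$. For $\sigma'\ne\sigma$, equality of the norms gives
$$\langle\gamma_\sigma,u-\gamma_{\sigma'}\rangle=\langle\gamma_\sigma,w\rangle+\tfrac12|\gamma_\sigma-\gamma_{\sigma'}|^2>\langle\gamma_\sigma,w\rangle.$$
Hence $u-\gamma_{\sigma'}\notin Y$, and $z_Y(u)=\sigma$. □

**The hypergraphs.** Fix such words $z_1,\dots,z_R$, where $R=2^g$. Let $q$ be a prime and $m$ an integer with
$$m\le q,\qquad 2^m\ge q^2,\qquad q+1-m+ms\le k.$$
Call $m$ of the $q+1$ directions of the affine plane $\mathbb F_q^2$ *special*, and the others *ordinary*. We use the same terms for lines. For $t\in[m]$, let $\Gamma_t(w)$ be the line through the point $w$ in the $t$-th special direction.

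There are three kinds of vertices:

- one vertex for each ordinary line;
- a vertex $(\Gamma,u,\sigma)$ for each special line $\Gamma$, each $u\in[s]$ and each $\sigma\in\Sigma$;
- $k-(q+1-m+ms)$ padding vertices for each point of the plane.

For $i\in[R]$, $w\in\mathbb F_q^2$ and $c\in\Sigma^m$, the hyperedge $e_i(w,c)$ consists of the ordinary lines through $w$, the padding vertices of $w$, and the vertices
$$\big(\Gamma_t(w),\ u,\ c_t+z_i(u)\big),\qquad t\in[m],\ u\in[s].$$
Let $E_i$ be the family of all $e_i(w,c)$.

Group the vertices into $k$ parts: one for each ordinary direction, one for each pair $(t,u)$, and one for each padding index. Every hyperedge has exactly one vertex in each part. Each part has at most $\max\{qg,q^2\}$ vertices.

A hyperedge determines $w$ and the words $c_t+z_i(\cdot)$. Since $z_i-z_j$ is not constant for $i\ne j$, it also determines $i$ and $c$. So the families $E_i$ share no hyperedge, and each has $q^2g^m$ members. We need two facts about their intersections.

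**(A)** *If $i\neq j$, then $e_i(w,c)$ meets $e_j(w',c')$.* Some line contains both $w$ and $w'$. If it is ordinary, it is a common vertex. If it has special direction $t$, then a coordinate $u$ with $z_i(u)-z_j(u)=c'_t-c_t$ gives a common vertex.

**(B)** *If $w\ne w'$ lie on a line of special direction $t$ and $c_t\ne c'_t$, then $e_i(w,c)$ and $e_i(w',c')$ are disjoint.* No other line contains both points, and $c_t+z_i(u)\ne c'_t+z_i(u)$ for every $u$.

Fix $i$, and let $\bar x$ assign $1/(qg^m)$ to every hyperedge of $E_i$. Its value is $q$. We show that $\bar x$ nearly satisfies all valid inequalities with nonnegative integer coefficients and a small right-hand side.

**Lemma 4.2** *Let $a:E_i\to\mathbb Z_{\ge0}$, and suppose that every matching has $a$-weight at most $b$, where $b\le g/2$. Then $a^T\bar x\le(1+\frac1q)b$.*

**Proof:** Write $a(w,c)$ for the weight of $e_i(w,c)$. Let $\Gamma$ be a line of special direction $t$. In the complete bipartite graph between the points of $\Gamma$ and the symbols of $\Sigma$, give the pair $(w,\sigma)$ the weight $\max\{a(w,c):c_t=\sigma\}$. By (B), every matching of this graph has weight at most $b$. Egerváry's theorem, the integral duality theorem for weighted bipartite matching [21, Chapter 17], gives nonnegative integers $\alpha_t(w)$ and $\beta_\Gamma(\sigma)$ with
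$$a(w,c)\le\alpha_t(w)+\beta_\Gamma(c_t)\quad(w\in\Gamma,\ c\in\Sigma^m),\qquad \sum_{w\in\Gamma}\alpha_t(w)+\sum_\sigma\beta_\Gamma(\sigma)\le b.$$
Since $b\le g/2$, we can choose a set $Z_\Gamma$ of exactly $g/2$ symbols on which $\beta_\Gamma$ vanishes.

Fix $w$ and choose $c$ uniformly. Then $I=\{t:c_t\in Z_{\Gamma_t(w)}\}$ is a uniformly random subset of $[m]$. If $I$ is nonempty, then $a(w,c)\le\frac1{|I|}\sum_{t\in I}\alpha_t(w)$. If $I$ is empty, we use $a(w,c)\le b$. By symmetry among the directions,
$$\mathbb E_c\,a(w,c)\le\frac1m\sum_{t=1}^m\alpha_t(w)+2^{-m}b.$$
Each direction has $q$ lines, so $\sum_w\alpha_t(w)\le qb$. Therefore
$$a^T\bar x=\frac1q\sum_w\mathbb E_c\,a(w,c)\le b+q2^{-m}b\le\Big(1+\frac1q\Big)b.\qquad\square$$

**Lemma 4.3** *Let $x^j=\frac{q}{q+1}(1-\frac2g)^j\,\bar x$. Every $x$ with $0\le x\le x^j$ lies in $P(E_i)^{(j)}$.*

**Proof:** For $j=0$, apply Lemma 4.2 to the vertex constraints. Assume the claim for $j$, and let $a,b$ be integral with $a^Tx<b+1$ on $P(E_i)^{(j)}$. Let $a^+$ be the positive part of $a$. It suffices to prove $(a^+)^Tx^{j+1}\le b$.

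All matchings lie in $P(E_i)^{(j)}$, and subsets of matchings are matchings. So every matching has $a^+$-weight at most $b$. If $b\le g/2$, Lemma 4.2 gives the required inequality.

Suppose that $b>g/2$. By induction, the restriction of $x^j$ to the support of $a^+$ lies in $P(E_i)^{(j)}$, so $(a^+)^Tx^j<b+1$. Hence $(a^+)^Tx^{j+1}\le(1-\frac2g)(b+1)\le b$. □

**Proof of Theorems 1.2 and 1.3:** Let $m=\lceil2\log k\rceil$, and let $g$ be the largest power of two not exceeding $k/2^{(C_0+1)\sqrt{\log k}}$. Then $ms=o(k)$. Let $q$ be the largest prime not exceeding $k-ms$. By the prime number theorem, $q=(1-o(1))k$. The conditions of the construction hold for large $k$.

Put $r_0=\lceil g/\log^2k\rceil$ and $\ell_0=2^{r_0}$. With $C=C_0+2$, we have $r_0\ge T$ for large $k$. By Lemma 4.3, each $P(E_i)^{(r_0)}$ contains a point of value
$$\mu=\frac{q^2}{q+1}\Big(1-\frac2g\Big)^{r_0}=(1-o(1))k.$$

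Apply Theorem 3.1 with $r_0$ and $\ell_0$. Here $n\le k^3$, $R=2^g$ and $D=2^{O(\log^2k)}$, so $\Lambda=k^{O(1)}$. Consequently
$$\log\theta\le O(r_0\log k+\log^2k)-g/2\longrightarrow-\infty.$$
We obtain a $k$-partite $k$-uniform hypergraph $K$ for which $(\mathrm{CG}_1\circ\mathrm{SA}_{\ell_0})^{r_0}(P(K))$ contains a point of value $(1-o(1))k$. By (A), $K$ is intersecting, so its largest matching has size $1$.

Finally, let $rp\le T$ and $\ell\le2^T$. By monotonicity and Lemma 2.1,
$$(\mathrm{CG}_1\circ\mathrm{SA}_{\ell_0})^p(Q)\subseteq(\mathrm{CG}_1)^p(\mathrm{SA}_\ell(Q))\subseteq\mathrm{CG}_p(\mathrm{SA}_\ell(Q))$$
for every $Q$. Iterating, and using $rp\le r_0$, shows that our point lies in $(\mathrm{CG}_p\circ\mathrm{SA}_\ell)^r(P(K))$. This proves Theorem 1.3, and the case $\ell=0$ is Theorem 1.2. □

## 5 Other Results

For a gap of $2$, complementary pairs can replace the construction of Section 4. This avoids the factor $2^{C\sqrt{\log k}}$.

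**Proof of Theorem 1.4:** Take the vertex set $[k]\times\{0,1\}$. For $y\in\{0,1\}^k$ let $e(y)=\{(t,y_t):t\in[k]\}$. Two such hyperedges are disjoint exactly when their words are complementary. Let $E_1,\dots,E_R$ be the $R=2^{k-1}$ complementary pairs. Each is a matching, so all its closures contain a point of value $\mu=2$.

Apply Theorem 3.1 with $n=2k$, $D=2$, $\ell=0$ and $r_0=\lfloor k/(4\log k)\rfloor$ rounds. Then $\Lambda=O(k^{3/2})$ and $\log\theta\le-k/8+o(k)$. The resulting hypergraph $K$ is intersecting, and $P(K)_1^{(r_0)}$ contains a point of value $2-o(1)$. By Lemma 2.1, this point lies in $P(K)^{(r)}_p$ whenever $rp\le r_0$.

On the other hand, every hyperedge contains exactly one of $(1,0)$ and $(1,1)$. Lemma 2.3 therefore gives $x(K)\le1$ after two unrestricted rounds. Together with nonnegativity, this describes the integer hull. □

## 6 Open Problems

For precision $1$, the number of rounds needed to improve the leading constant of the gap lies between $k/2^{O(\sqrt{\log k})}$ and $O(k\log k)$. We do not know whether it is within polylogarithmic factors of $k$. Our instances are obtained by sampling, and explicit ones would be of interest. In Theorem 1.3 the cuts are applied after projection, which leaves open the strength of bounded-precision cuts on the lifted SA variables. Finally, one can ask whether similar trade-offs between rounds and precision hold for covering problems.
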